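# Correlation of Comonotonic Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether comonotonic random vectors are positively correlated, as comonotonic random variables are. Comonotonicity is defined through optimal transport from an absolutely continuous reference distribution on $\mathbb R^d$, $d\ge2$, and covariance is the trace of the cross-covariance matrix. The answer is affirmative if and only if the reference is an isotropic Gaussian. With the uniform reference on the cube, which underlies vector copulas, comonotonic vectors can have correlation $-1/25$. However, their correlation is never below $-0.467$, and a comonotonic sum always has at least $0.363$ times the variance of the independent sum, whatever the dimension and the number of summands. Dimension-free bounds extend to products of distributions that satisfy a convex Poincaré inequality and have densities bounded below on an interval, with uniform constants. They fail for the spherical uniform reference of center-outward ranks, where the gap between the smallest correlation and $-1$ is of exact order $d^{-1/2}$ as $d\to\infty$.

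## 1. Introduction

*Chebyshev's integral inequality* states that non-decreasing, square integrable functions of a common random variable have nonnegative covariance. Hence (i) comonotonic random variables are nonnegatively correlated, and (ii) comonotonic risks $Y_1,\dots,Y_K$ satisfy
$$\operatorname{Var}(Y_1+\dots+Y_K)\ \ge\ \operatorname{Var}(Y_1)+\dots+\operatorname{Var}(Y_K).\tag{1.1}$$
These are minimal requirements for treating the comonotonic copula as a model of positive dependence. They also say that comonotonic positions cannot hedge one another.

Fan and Henry (2020) extend copulas to random vectors by means of vector quantiles, that is, gradients of convex functions defined on the unit cube. They propose the comonotonic vector copula as the extreme of dependence opposite to independence, and they also define a countermonotonic vector copula. Vectors are comonotonic in their sense when they are gradients of convex functions evaluated at one uniform random point of the cube.

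However, two such gradients need not move in the same direction, so the usual proof of Chebyshev's inequality breaks down. We give marginals for which the comonotonic vector copula produces a negative covariance and the countermonotonic one a positive covariance. The question is then how negative the correlation of comonotonic vectors can be, and whether the problem worsens with the dimension.

We answer this question for the cube and for the other reference distributions in common use. First, among absolutely continuous references in dimension $d\ge2$, Chebyshev's inequality characterizes the isotropic Gaussians. For every Gaussian reference, we compute the smallest comonotonic correlation exactly. Second, on the cube, (1.1) holds up to a factor $0.363$, for all $d$, all $K$ and all square integrable marginals. Third, for product references whose factors have densities bounded below on an interval, the convex Poincaré inequality is sufficient for a dimension-free bound. It is also necessary when uniform factors are allowed in the product. Fourth, for the spherical uniform reference, the smallest correlation is $-1$ plus a term of exact order $d^{-1/2}$. In high dimension, two vectors with identical center-outward ranks can therefore be almost perfect hedges.

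### Related literature

Comonotonicity relative to a reference distribution is due to Galichon and Henry (2012) and Ekeland, Galichon and Henry (2012). Puccetti and Scarsini (2010) compare multivariate notions of comonotonicity, and Carlier, Dana and Galichon (2012) relate them to efficient risk sharing. Vector ranks are developed in Chernozhukov et al. (2017) and, with the spherical uniform reference, in Hallin et al. (2021).

The closest earlier result is the Gaussian covariance inequality for convex functions of Hu (1997). The nonnegativity of comonotonic correlation under an isotropic Gaussian reference follows from the same argument, and we do not claim it as new. Bonnefont, Hillion and Saumard (2023) obtain covariance inequalities for product measures under sign conditions on individual second derivatives or under symmetry assumptions. General convex potentials satisfy neither. We know of no earlier bound that covers all comonotonic vectors for the cube or for the spherical uniform reference.

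Our proofs use semigroup representations of covariance, as in Helffer and Sjöstrand (1994) and Houdré, Pérez-Abreu and Surgailis (1998). The one-dimensional eigenvalue computation in Appendix B.2 is of the kind used for the inf-sup constant of a channel; see Chizhonkov and Olshanskii (2000). The tail characterization of the convex Poincaré inequality is due to Bobkov and Götze (1999).

### Notation and conventions

A *reference* is an absolutely continuous probability distribution $\mu$ on $\mathbb R^d$, and $U\sim\mu$. For square integrable random vectors in $\mathbb R^d$, we write
$$\operatorname{Cov}(Y,Z):=E[(Y-EY)\cdot(Z-EZ)],\qquad \operatorname{Var}(Y):=\operatorname{Cov}(Y,Y),$$
and $\operatorname{Corr}(Y,Z):=\operatorname{Cov}(Y,Z)/\sqrt{\operatorname{Var}(Y)\operatorname{Var}(Z)}$. The uniform distribution on a set $I$ is $\mathrm U(I)$. Matrices carry the Hilbert–Schmidt norm $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm. The Jacobian is $D$, the Hessian is $D^2$, and $f_{ij}:=\partial_i\partial_jf$.

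### Organization of the paper

Section 2 treats Gaussian references and the extremal vector copulas. Section 3 treats product references and the spherical uniform reference. Appendix A contains preliminary lemmas, and Appendix B contains the proofs of the theorems.

## 2. Comonotonicity and Correlation

### 2.1. Comonotonic vectors

By McCann (1995), every distribution on $\mathbb R^d$ is the image of $\mu$ under a $\mu$-almost everywhere unique gradient of a convex function, called its vector quantile.

**Definition 1 (Comonotonicity).** Random vectors $Y_1,\dots,Y_K$ are *$\mu$-comonotonic* if $Y_k=\nabla\psi_k(U)$ for convex functions $\psi_k$ and a common $U\sim\mu$.

For $\mu=\mathrm U([0,1]^d)$, this is the dependence described by the comonotonic vector copula. The countermonotonic vector copula couples $\nabla\psi_1(U)$ with $\nabla\psi_2(1_d-U)$, where $1_d$ is the vector of ones.

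**Definition 2 (Chebyshev constants).** Let $\rho(\mu)$ be the infimum of $\operatorname{Corr}(Y,Z)$ over non-constant, square integrable, $\mu$-comonotonic pairs. Let $\kappa(\mu)$ be the largest constant such that
$$\operatorname{Var}\Big(\sum_{k\le K}Y_k\Big)\ge\kappa(\mu)\sum_{k\le K}\operatorname{Var}(Y_k)$$
for all $K$ and all square integrable $\mu$-comonotonic $Y_1,\dots,Y_K$.

Taking two vectors of equal variance shows that $\kappa(\mu)\le1+\rho(\mu)$. Both constants are unchanged when $\mu$ is translated, rotated, reflected or dilated.

A useful family of test cases comes from half-spaces. Let $A=\{a\cdot U>s\}$ and $B=\{b\cdot U>t\}$. The vectors $a1_A$ and $b1_B$ are comonotonic, with potentials $(a\cdot u-s)_+$ and $(b\cdot u-t)_+$. When they are non-constant,
$$\operatorname{Corr}(a1_A,b1_B)=\frac{a\cdot b}{|a||b|}\operatorname{Corr}(1_A,1_B).\tag{2.1}$$

**Example 1 (Negative correlation).** On the unit square, take $A=\{2U_1+U_2>5/2\}$ and $B=\{2U_1-U_2>3/2\}$. These triangles are disjoint and each has area $1/16$. The correlation in (2.1) is $\frac35\cdot(-\frac1{15})=-\frac1{25}$.

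**Example 2 (Reversal of the extremal copulas).** On the unit square, let $W=U-\frac12 1_2$, $a=(2,1)$ and $b=(3,-5)$. The vectors $Y=a(a\cdot W)^3$ and $Z=b(b\cdot W)$ are comonotonic, and
$$\operatorname{Cov}(Y,Z)=\frac{19}{80}-\frac{42}{144}=-\frac{13}{240}.$$
The countermonotonic coupling of the same marginals is $(Y,-Z)$, whose covariance is positive.

### 2.2. Gaussian references

Only one shape of reference avoids such examples.

**Theorem 1 (Vector Chebyshev inequality).** *Let $\mu$ be a reference on $\mathbb R^d$, $d\ge2$.*

1. *We have $\rho(\mu)\ge0$ if and only if $\mu=N(m,\sigma^2I_d)$ for some $m\in\mathbb R^d$ and $\sigma>0$.*
2. *Suppose $\mu$ has finite second moments, and let $\sigma_+^2$ and $\sigma_-^2$ be the largest and smallest eigenvalues of its covariance matrix. Then*
$$\rho(\mu)\le-\Big(\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}\Big)^2,$$
*with equality if $\mu$ is Gaussian.*

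Part (1) needs no moment assumption on $\mu$. Part (2) shows that the Gaussian is a best reference among those with a given covariance matrix.

### 2.3. Extremal vector copulas

We return to the cube. Define
$$\theta:=\frac12\Big(1-\frac{\pi}{\sinh\pi}\Big)=0.3639\ldots$$

**Theorem 2 (Dimension-free bounds on the cube).** *Let $\mu=\mathrm U([0,1]^d)$. For every $d\ge1$,*
$$\kappa(\mu)\ge\theta\qquad\text{and}\qquad\rho(\mu)\ge-\frac{1-\theta}{1+\theta}=-0.4662\ldots$$
*For every $d\ge2$, $\rho(\mu)\le-1/25$.*

The theorem has three consequences for square integrable marginals.

First, under the comonotonic vector copula, a sum has at least $\theta$ times the variance it has under the independence vector copula. In particular, no law of large numbers can diversify comonotonic vectors beyond what independence achieves, up to this constant.

Second, when an aggregate risk is divided into comonotonic shares, the variances of the shares add up to at most $2.75$ times the variance of the aggregate.

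Third, $-\nabla\psi(1_d-u)$ is the gradient of a convex function whenever $\psi$ is convex. Hence countermonotonic vectors have correlation at most $0.467$, and they can have correlation $1/25$ when $d\ge2$.

The proof writes the covariance as a pairing of the two Hessians through heat kernels. This pairing has no sign, because its boundary conditions treat the two indices of the Hessian differently. Imposing the boundary condition in both indices gives a pairing that is nonnegative on convex functions. The change costs a factor that can be computed in one dimension.

## 3. Other Families of References

### 3.1. Product references

**Definition 3 (Convex Poincaré inequality).** A distribution $\nu$ on $\mathbb R$ satisfies the *convex Poincaré inequality* with constant $A$ if $\operatorname{Var}_\nu(\phi)\le A\int\phi'^2d\nu$ for every convex Lipschitz function $\phi$.

All log-concave densities and all compactly supported densities satisfy it for some $A$; see Lemma 3.

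**Theorem 3 (Product references).** *All distributions below are absolutely continuous on $\mathbb R$.*

1. *Suppose that each of $\nu_1,\dots,\nu_d$ satisfies the convex Poincaré inequality with constant $A$, and that $\nu_i\ge p\,\mathrm U(I_i)$ for some $p>0$ and intervals $I_i$ of common length $\ell>0$. Then $\kappa(\nu_1\otimes\dots\otimes\nu_d)\ge c$, where $c>0$ depends only on $A$, $p$ and $\ell$.*
2. *If $\nu$ does not satisfy the convex Poincaré inequality for any constant, then $\rho(\nu\otimes\mathrm U([0,1]))=-1$.*
3. *If $\nu$ has finite variance and $\int e^{\varepsilon|x|}d\nu=\infty$ for every $\varepsilon>0$, then $\rho(\nu^{\otimes d})\to-1$ as $d\to\infty$.*

Parts (1) and (2) show that a test in dimension two decides the question in all dimensions.

**Corollary 1.** *Let $\nu$ have a density bounded away from zero on some interval. The following statements are equivalent.*

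1. *The distribution $\nu$ satisfies the convex Poincaré inequality.*
2. *We have $\rho(\nu\otimes\mathrm U([0,1]))>-1$.*
3. *The constant $\kappa$ is bounded away from zero over all finite products of copies of $\nu$ and of $\mathrm U([0,1])$.*

**Example 3.** Let $\nu$ have density proportional to $e^{-|x|^\alpha}$, $\alpha>0$. By Parts (1) and (3) of Theorem 3, $\inf_d\rho(\nu^{\otimes d})>-1$ if and only if $\alpha\ge1$.

### 3.2. The spherical uniform reference

Center-outward ranks use the distribution $\mu_d^\circ$ of $R\Theta$, where $R\sim\mathrm U([0,1])$ is independent of $\Theta$, and $\Theta$ is uniform on the unit sphere of $\mathbb R^d$. This reference is rotation invariant, so Theorem 1(2) detects no obstruction.

**Theorem 4 (Center-outward comonotonicity).** *There are absolute constants $c,C>0$ and $d_0$ such that, for all $d\ge d_0$,*
$$\frac c{\sqrt d}\le\kappa(\mu_d^\circ)\le1+\rho(\mu_d^\circ)\le\frac C{\sqrt d}.$$

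The radius has fluctuations of order one, while each coordinate has fluctuations of order $d^{-1/2}$. Theorem 4 shows that this disparity has the same effect, up to constants, as a ratio $\sigma_+/\sigma_-=\sqrt d$ in a Gaussian reference.

## Concluding remarks

The three standard references for vector ranks behave in three different ways. The isotropic Gaussian preserves Chebyshev's inequality, the cube preserves its variance form up to a universal constant, and the spherical uniform loses a factor of order $\sqrt d$.

The exact inequality can be recovered within the framework of Fan and Henry (2020). It suffices to replace their vector quantiles by the compositions $\nabla\psi_k\circ\Phi^{-1}$, where $\Phi^{-1}$ is the componentwise standard normal quantile function.

We have not determined the exact constants for the cube. We also do not know whether the lower bound on the densities can be removed from Theorem 3(1), or whether a dimension-free bound holds for all log-concave references with identity covariance.

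## Appendix A. Preliminaries

### A.1. Comparison of bilinear forms

Let $\mathcal S$ be the space of smooth functions on $\mathbb R^d$ whose derivatives of all positive orders are bounded. Let $\mathcal S_+$ be the cone of its convex elements. Put
$$\mathcal E(f,g):=\operatorname{Cov}(\nabla f(U),\nabla g(U)).$$
For a symmetric bilinear form $\mathcal B$ on $\mathcal S$, write $\mathcal B(f):=\mathcal B(f,f)$. Call $\mathcal B$ *cone-positive* if $\mathcal B(f,g)\ge0$ for all $f,g\in\mathcal S_+$.

**Lemma 1.** *The constants $\rho(\mu)$ and $\kappa(\mu)$ are unchanged if potentials are restricted to $\mathcal S_+$. Moreover, let $\mathcal B$ be cone-positive and $0<\tau\le1$.*

1. *If $\tau\mathcal E(f)\le\mathcal B(f)\le\mathcal E(f)$ on $\mathcal S_+$, then $\kappa(\mu)\ge\tau$.*
2. *If these inequalities hold on all of $\mathcal S$, then $\rho(\mu)\ge-(1-\tau)/(1+\tau)$.*

*Proof.* Let $\psi$ be convex with $\nabla\psi\in L^2(\mu)$. For large $n$, the function $\psi_n(u):=\inf_v\{\psi(v)+n|u-v|\}$ is convex and $n$-Lipschitz. Almost everywhere, $\nabla\psi_n=\nabla\psi$ where $|\nabla\psi|\le n$, and $|\nabla\psi_n|\le|\nabla\psi|$ elsewhere. Hence $\nabla\psi_n\to\nabla\psi$ in $L^2(\mu)$. Mollifications of $\psi_n$ belong to $\mathcal S_+$, and their gradients converge boundedly almost everywhere to $\nabla\psi_n$. This proves the first claim.

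For (1), we have
$$\mathcal E\Big(\sum_k f_k\Big)\ge\mathcal B\Big(\sum_k f_k\Big)\ge\sum_k\mathcal B(f_k)\ge\tau\sum_k\mathcal E(f_k).$$
For (2), take $f,g\in\mathcal S_+$ with $\mathcal E(f)=\mathcal E(g)=1$ and $\mathcal E(f,g)=r$. Then
$$0\le4\mathcal B(f,g)=\mathcal B(f+g)-\mathcal B(f-g)\le(2+2r)-\tau(2-2r),$$
which gives the bound. ∎

### A.2. Gaussian covariances

Let $G,G'$ be independent $N(0,I_d)$ vectors and $G_s:=sG+\sqrt{1-s^2}\,G'$. For square integrable scalar, vector or matrix fields $M,M'$, define
$$\langle M,M'\rangle_{-1}:=\int_0^1E[M(G)\cdot M'(G_s)]\,ds.$$
This inner product gives weight $1/(n+1)$ to the Hermite component of degree $n$. The following facts are standard consequences.

- The norm $\|\cdot\|_{-1}$ is dual to the Sobolev norm given by $\|\Gamma\|_1^2:=E|\Gamma(G)|^2+E|D\Gamma(G)|^2$.
- We have $|EM(G)|\le\|M\|_{-1}$.
- For $F,F'$ of finite Sobolev norm,
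$$\operatorname{Cov}(F(G),F'(G))=\langle DF,DF'\rangle_{-1}.\tag{A.1}$$

If $M$ and $M'$ take positive semidefinite values, then $\langle M,M'\rangle_{-1}\ge0$, because the product of two such matrices has nonnegative trace.

**Lemma 2 (Hardy's inequality).** *For $d\ge4$, $E\big[|\Gamma(G)|^2/|G|^2\big]\le\|\Gamma\|_1^2/(d-3)$.*

*Proof.* It suffices to treat a smooth, compactly supported scalar function $\Gamma$. Gaussian integration by parts, applied to the field $\Gamma^2x/|x|^2$, gives
$$(d-2)E\frac{\Gamma^2}{|G|^2}=E\Gamma^2-2E\frac{\Gamma\,\nabla\Gamma\cdot G}{|G|^2}\le E\Gamma^2+E\frac{\Gamma^2}{|G|^2}+E|\nabla\Gamma|^2.\qquad∎$$

### A.3. A tail condition

The following is one direction of the theorem of Bobkov and Götze (1999). We include a proof for completeness.

**Lemma 3.** *Let $X\sim\nu$ be absolutely continuous with median $0$. Suppose that for some $h>0$ and $0<\lambda<1$, both signs, and all $t\ge0$,*
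$$\Pr(\pm X>t+h)\le\lambda\Pr(\pm X>t).\tag{A.2}$$
*Then $\nu$ satisfies the convex Poincaré inequality.*

*Proof.* Let $\phi$ be convex and Lipschitz, with right derivative $\phi'$. On one of the two half-lines, $|\phi'|\ge|\phi'(0)|$, so $\phi'(0)^2\le2E\phi'(X)^2$.

Put $k(x):=\max(|\phi'(0)|,|\phi'(x)|)$ for $x>0$, and $k(x):=0$ otherwise. Then $k$ is non-decreasing and $Ek(X)^2\le2E\phi'(X)^2$. For $x>0$,
$$|\phi(x)-\phi(0)|\le h\sum_{j\ge0}k(x-jh).$$
Applying (A.2) to the upper level sets of $k$ gives $Ek(X-jh)^2\le\lambda^jEk(X)^2$. Minkowski's inequality then bounds $\|(\phi(X)-\phi(0))1_{X>0}\|$ by $h(1-\sqrt\lambda)^{-1}\|k(X)\|$. The negative half-line is treated in the same way. ∎

## Appendix B. Proofs of results in the main text

### B.1. Proof of Theorem 1

*Part (2).* After a rotation and a translation, $U$ is centered with covariance $\operatorname{diag}(\sigma_i^2)$, where $\sigma_1=\sigma_+$ and $\sigma_d=\sigma_-$. Let $a_\pm:=\sqrt{\sigma_-}\,e_1\pm\sqrt{\sigma_+}\,e_d$. The vectors $a_\pm(a_\pm\cdot U)$ are comonotonic, and their correlation is
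$$\frac{a_+\cdot a_-}{|a_+||a_-|}\operatorname{Corr}(a_+\cdot U,a_-\cdot U)=\frac{\sigma_--\sigma_+}{\sigma_++\sigma_-}\cdot\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}.$$

Now let $\mu$ be Gaussian and write $U=\Lambda G$, with $\Lambda:=\operatorname{diag}(\sigma_i)$. Evaluate second derivatives at $\Lambda G$. By (A.1) and the symmetry of Hessians,
$$\mathcal E(f,g)=\sum_{i,j}\frac{\sigma_i^2+\sigma_j^2}{2}\langle f_{ij},g_{ij}\rangle_{-1}.$$
The form
$$\mathcal B(f,g):=\sum_{i,j}\sigma_i\sigma_j\langle f_{ij},g_{ij}\rangle_{-1}=\big\langle\Lambda^{1/2}D^2f\,\Lambda^{1/2},\ \Lambda^{1/2}D^2g\,\Lambda^{1/2}\big\rangle_{-1}$$
is cone-positive. Comparing coefficients gives $\tau\mathcal E\le\mathcal B\le\mathcal E$ on $\mathcal S$, with $\tau=2\sigma_+\sigma_-/(\sigma_+^2+\sigma_-^2)$. Lemma 1(2) yields the matching lower bound on $\rho(\mu)$.

*Part (1).* Sufficiency follows from Part (2). Conversely, suppose $\rho(\mu)\ge0$. By (2.1), the covariance of $1_{\{a\cdot U>s\}}$ and $1_{\{b\cdot U>t\}}$ is nonnegative when $a\cdot b>0$ and nonpositive when $a\cdot b<0$. It is continuous in nonzero $a$ and $b$, because $\mu$ gives no mass to hyperplanes. It therefore vanishes when $a\cdot b=0$, for all $s$ and $t$. Thus $a\cdot U$ and $b\cdot U$ are independent whenever $a\perp b$.

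The Kac–Bernstein theorem (Kac, 1939; Bernstein, 1941) states that if $X,X'$ are independent and $X+X',X-X'$ are independent, then $X$ and $X'$ are normal with equal variances. Apply it to $a\cdot U$ and $b\cdot U$ for every orthonormal pair $a,b$. All linear functions of $U$ are normal, so $U$ is Gaussian. Its covariance matrix is scalar because orthogonal projections are uncorrelated. ∎

### B.2. Proof of Theorem 2

The upper bound is Example 1, applied to the first two coordinates. For the lower bounds, we construct a form that satisfies Lemma 1 with $\tau=\theta$.

*Step 1. A cone-positive form.* Let $L_N$ and $L_D$ denote $-\partial_x^2$ on $[0,1]$ with Neumann and Dirichlet boundary conditions. Their heat kernels $p_t$ and $q_t$ satisfy $0\le q_t\le p_t$ and $p_t>0$. Define
$$H_t^{ij}(u,v):=\prod_{l\in\{i,j\}}q_t(u_l,v_l)\prod_{l\notin\{i,j\}}p_t(u_l,v_l),$$
where the set $\{i,j\}$ has one element when $i=j$. Set
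$$\mathcal B(f,g):=\sum_{i,j}\int_0^\infty\!\!\iint f_{ij}(u)\,H_t^{ij}(u,v)\,g_{ij}(v)\,du\,dv\,dt.$$
The integrals converge absolutely, since each kernel has a Dirichlet factor.

Put $\xi_l:=q_t(u_l,v_l)/p_t(u_l,v_l)\in[0,1]$. As a matrix in $(i,j)$,
$$\big(H_t^{ij}(u,v)\big)=\prod_lp_t(u_l,v_l)\,\Big[\xi\xi^\top+\operatorname{diag}(\xi_l-\xi_l^2)\Big],$$
which is positive semidefinite. By the Schur product theorem, $\sum_{i,j}f_{ij}(u)H_t^{ij}(u,v)g_{ij}(v)\ge0$ for convex $f$ and $g$. Hence $\mathcal B$ is cone-positive.

*Step 2. Reduction to one dimension.* Fix $f\in\mathcal S$ and an index $i$, and let $F:=\partial_if$. Expand $F$ in the orthonormal cosine basis of the other coordinates:
$$F(u)=\sum_{n\in\mathbb Z_+^{d-1}}F_n(u_i)\,c_n(u_{-i}),\qquad k_n:=\pi|n|.$$
Differentiation in a coordinate turns the cosine coefficient of order $m$ into the sine coefficient of order $m$, multiplied by $-\pi m$. There is no boundary term, since sines vanish at $0$ and $1$. The contribution of row $i$ to $\mathcal B(f)$ is therefore
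$$\mathcal B_i=\sum_n\big\langle F_n',(L_D+k_n^2)^{-1}F_n'\big\rangle+\sum_{n\ne0}k_n^2\big\langle F_n,(L_D+k_n^2)^{-1}F_n\big\rangle.$$
Expanding $F_n$ in cosines shows that, for $n\neq0$,
$$\|F_n\|^2=\big\langle F_n',(L_D+k_n^2)^{-1}F_n'\big\rangle+k_n^2\big\langle F_n,(L_N+k_n^2)^{-1}F_n\big\rangle.$$
The same expansion gives $\operatorname{Var}(F_0)=\langle F_0',L_D^{-1}F_0'\rangle$. Since $\operatorname{Var}(F)=\operatorname{Var}(F_0)+\sum_{n\ne0}\|F_n\|^2$, we obtain
$$\operatorname{Var}(F)-\mathcal B_i=\sum_{n\ne0}\langle F_n,\Delta_{k_n}F_n\rangle,\qquad\Delta_k:=k^2\big[(L_N+k^2)^{-1}-(L_D+k^2)^{-1}\big].\tag{B.1}$$

*Step 3. The spectrum of $\Delta_k$.* For $x\le y$, the two resolvents have kernels
$$\frac{\cosh(kx)\cosh(k(1-y))}{k\sinh k}\qquad\text{and}\qquad\frac{\sinh(kx)\sinh(k(1-y))}{k\sinh k}.$$
Hence $\Delta_k$ has kernel $k\cosh(k(x+y-1))/\sinh k$. This operator has rank two. Its eigenfunctions are $\cosh(k(x-\frac12))$ and $\sinh(k(x-\frac12))$, with eigenvalues
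$$\frac12\Big(1+\frac k{\sinh k}\Big)\qquad\text{and}\qquad\frac12\Big(1-\frac k{\sinh k}\Big).$$
For $n\ne0$ we have $k_n\ge\pi$, so both eigenvalues lie in $[0,1-\theta]$. By (B.1), $\theta\operatorname{Var}(F)\le\mathcal B_i\le\operatorname{Var}(F)$. Summing over $i$ gives $\theta\mathcal E\le\mathcal B\le\mathcal E$ on $\mathcal S$, and Lemma 1 concludes the proof. ∎

### B.3. Proof of Theorem 3(1)

In this proof, $C$ denotes constants that depend only on $A$, $p$ and $\ell$. Let $m_i$ and $\sigma_i^2$ be the mean and variance of $\nu_i$. The assumptions imply $p\ell^2/12\le\sigma_i^2\le A$. A subscript $i$ on $E$, $\operatorname{Var}$ or $\operatorname{Cov}$ indicates integration in coordinate $i$ only.

*Step 1. Two auxiliary forms.* Use the standard splitting
$$U_i=\epsilon_iW_i+(1-\epsilon_i)U_i',$$
where $\epsilon_i$ is Bernoulli with parameter $p$, $W_i\sim\mathrm U(I_i)$, and all the variables $\epsilon_i,W_i,U_i'$ are independent. Let $\mathcal G$ be generated by all the $\epsilon_i$ and $U_i'$. Define
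$$\mathcal D(f):=\sum_iE\operatorname{Var}_i(\partial_if),\qquad\mathcal F(f):=\sum_iE\big[\epsilon_i\operatorname{Var}(\partial_if\mid\mathcal G)\big].$$
Both are at most $\mathcal E(f)$.

Let $f_1,\dots,f_K\in\mathcal S_+$. The univariate Chebyshev inequality gives $\mathcal D(\sum f_k)\ge\sum\mathcal D(f_k)$. Given $\mathcal G$, the coordinates with $\epsilon_i=1$ are uniform on a cube of side $\ell$, and the others are fixed. Theorem 2 therefore gives $\mathcal F(\sum f_k)\ge\theta\sum\mathcal F(f_k)$. Thus
$$2\mathcal E\Big(\sum_kf_k\Big)\ge\theta\sum_k\big(\mathcal D(f_k)+\mathcal F(f_k)\big),$$
and it suffices to prove
$$\mathcal E(f)\le C\big(\mathcal D(f)+\mathcal F(f)\big),\qquad f\in\mathcal S_+.\tag{B.2}$$

*Step 2. Regression slopes.* Let $J_i$ be the orthogonal projection of $L^2(\mu)$ onto the complement of the functions that are affine in $u_i$. Let $H_i:=\operatorname{Cov}_i(f,U_i)/\sigma_i^2$, which does not depend on $u_i$.

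The function $\tilde f:=f-u_iE_i\partial_if$ is convex in $u_i$, so $\operatorname{Var}_i(\tilde f)\le A\operatorname{Var}_i(\partial_if)$. Moreover, $J_if=J_i\tilde f$ and $H_i-E_i\partial_if=\operatorname{Cov}_i(\tilde f,U_i)/\sigma_i^2$. It follows that
$$\sum_i\|J_if\|^2\le A\,\mathcal D(f),\qquad\sum_i\|\partial_if-H_i\|^2\le C\,\mathcal D(f).\tag{B.3}$$

*Step 3. A variance inequality.* Define a self-adjoint operator $T_l$ on $L^2(\nu_l)$ by
$$\langle\phi,T_l\phi\rangle:=E\big[E(\phi(U_l)\mid\epsilon_l,U_l')^2\big].$$
Then $0\le T_l\le\mathrm{Id}$, $T_l1=1$, and $\langle\phi,(\mathrm{Id}-T_l)\phi\rangle=p\operatorname{Var}\phi(W_l)$.

Let $\phi$ have mean zero, and write $\phi=\beta(x-m_l)+J_l\phi$. The triangle inequality for standard deviations under $\mathrm U(I_l)$ gives
$$\beta^2p\ell^2/12\le2p\operatorname{Var}\phi(W_l)+2\|J_l\phi\|^2.$$
Consequently,
$$\|\phi\|^2\le C\big(\langle\phi,(\mathrm{Id}-T_l)\phi\rangle+\|J_l\phi\|^2\big).\tag{B.4}$$

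Let $T:=T_1\otimes\dots\otimes T_d$. For $H\in L^2(\mu)$, we have $\langle H,(\mathrm{Id}-T)H\rangle=E\operatorname{Var}(H\mid\mathcal G)$. Also, $\mathrm{Id}-T_l\le\mathrm{Id}-T$ for every $l$.

Write $H=\sum_SH_S$ for the orthogonal Hoeffding decomposition, in which $H_S$ depends only on the coordinates in $S$ and is centered in each of them. The operators $T_l$ and $J_l$ preserve this decomposition. Apply (B.4) to $H_S$ in each coordinate $l\in S$, average over $l$, and sum over $S\neq\varnothing$. This gives
$$\operatorname{Var}(H)\le C\,E\operatorname{Var}(H\mid\mathcal G)+C\sum_{S\ne\varnothing}\frac1{|S|}\sum_{l\in S}\|J_lH_S\|^2.\tag{B.5}$$

*Step 4. Summation.* Apply (B.5) to each $H_i$. Since $H_i$ does not depend on $u_i$,
$$p\,E\operatorname{Var}(H_i\mid\mathcal G)=E\big[\epsilon_i\operatorname{Var}(H_i\mid\mathcal G)\big]\le2E\big[\epsilon_i\operatorname{Var}(\partial_if\mid\mathcal G)\big]+2\|\partial_if-H_i\|^2.$$
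By (B.3), the first terms in (B.5) sum to at most $C(\mathcal F(f)+\mathcal D(f))$.

For the second terms, only sets $S$ with $i\notin S$ contribute. The function $(u_i-m_i)(H_i)_S$ is the component of $f_{S\cup\{i\}}$ that is linear in $u_i$. Hence, for $l\in S$,
$$\|J_l(H_i)_S\|^2\le\sigma_i^{-2}\|J_lf_{S\cup\{i\}}\|^2.$$
A given pair $(S',l)$, with $S'=S\cup\{i\}$ and $l\in S'$, arises from $|S'|-1$ choices of $i$, each with weight $1/(|S'|-1)$. The second terms therefore sum to at most $C\sum_l\|J_lf\|^2\le C\mathcal D(f)$.

We have shown that $\sum_i\operatorname{Var}(H_i)\le C(\mathcal D(f)+\mathcal F(f))$. Together with (B.3), this proves (B.2). ∎

### B.4. Proof of Theorem 3(2)–(3) and Corollary 1

We use an elementary bound. Suppose that $s:=\max\Pr(A_\pm)\in(0,\frac12]$ and $\Pr(A_+\cap A_-)\ge(1-\delta)s$, with $\delta\le\frac12$. Then
$$\operatorname{Corr}(1_{A_+},1_{A_-})\ge\frac{(1-\delta)s-s^2}{s(1-s)}\ge1-2\delta.\tag{B.6}$$
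Write $\bar F(t):=\nu((t,\infty))$.

*Part (2).* Translate $\nu$ to have median $0$. By Lemma 3, condition (A.2) fails for every $h$ and $\lambda$. Fix $h>1$ and $\delta\in(0,\frac12]$. After a reflection if necessary, there is $t\ge0$ with $\bar F(t+h)>(1-\delta)\bar F(t)$. Define
$$A_\pm:=\{U_1\pm h(U_2-\tfrac12)>t+h/2\}.$$
Both events contain $\{U_1>t+h\}$ and are contained in $\{U_1>t\}$. By (2.1) and (B.6),
$$\rho(\nu\otimes\mathrm U([0,1]))\le-\frac{h^2-1}{h^2+1}(1-2\delta).$$
Let $h\to\infty$ and $\delta\to0$.

*Part (3).* After a reflection, translation and dilation, $\nu$ has mean $0$ and variance $1$, and $\bar F(t)e^{\varepsilon t}$ is unbounded for every $\varepsilon>0$. Fix $h>1$ and $L,\varepsilon>0$. There are arbitrarily large $t_0$ at which this function attains its maximum over $(-\infty,t_0]$. At such a point,
$$\bar F(t)\le\bar F(t_0)\,e^{\varepsilon|t-t_0|}\qquad\text{for all }t\in\mathbb R.$$
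Let $Z_d:=(U_2+\dots+U_d)/\sqrt{d-1}$ and $A_\pm:=\{U_1\pm hZ_d>t_0-L\}$. With $Z$ standard normal, the central limit theorem gives
$$\lim_d\Pr(A_+\cap A_-)\ge\bar F(t_0)\Pr(h|Z|<L),\qquad\lim_d\Pr(A_\pm)\le\bar F(t_0)\,Ee^{\varepsilon(L+h|Z|)}.$$
Given $\delta$, choose $L$ large, then $\varepsilon$ small, then $t_0$ large. The hypotheses of (B.6) then hold for all large $d$. By (2.1),
$$\limsup_d\rho(\nu^{\otimes d})\le-\frac{h^2-1}{h^2+1}(1-2\delta),$$
and we conclude as in Part (2).

*Corollary 1.* Statement (1) implies (3) by Theorem 3(1), after shortening the intervals to a common length. Statement (3) implies (2) because $\kappa\le1+\rho$. Statement (2) implies (1) by Theorem 3(2). ∎

### B.5. Proof of Theorem 4

In this proof, $C$ denotes absolute constants and $d\ge4$.

**Upper bound.** Let $h:=d^{1/4}$. The functions $\frac12(|u|\pm hu_1)_+^2$ are convex. Their gradients at $R\Theta$ are
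$$Y_\pm=R\,w_\pm\,(\Theta\pm he_1),\qquad w_\pm:=(1\pm h\Theta_1)_+.$$
Since $\|w_\pm-1\|\le h/\sqrt d=1/h$, we have $\|Y_\pm\mp hRe_1\|\le3$. Hence $\operatorname{Var}(Y_++Y_-)\le36$. By symmetry, $Y_+$ and $Y_-$ have the same standard deviation, which is at least $h/\sqrt{12}-3$. For large $d$,
$$1+\operatorname{Corr}(Y_+,Y_-)=\frac{\operatorname{Var}(Y_++Y_-)}{2\operatorname{Var}(Y_+)}\le\frac C{\sqrt d}.$$

**Lower bound.** We construct cone-positive forms $\mathcal B$ and $\mathcal D$ such that, for $f\in\mathcal S_+$ and large $d$,
$$\mathcal B(f)+\mathcal D(f)\le C\mathcal E(f),\qquad\mathcal E(f)\le C\sqrt d\,\big(\mathcal B(f)+\mathcal D(f)\big).\tag{B.7}$$
Lemma 1(1), applied to a multiple of $\mathcal B+\mathcal D$, then gives the result. All three forms are unaffected by adding a linear function to $f$. We may therefore assume $E\nabla f(U)=0$, so that $\mathcal E(f)=E|\nabla f(U)|^2$.

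*Step 1. The radial form.* Let $V\sim\mathrm U([-1,1])$ be independent of $\Theta$, so that $V\Theta\sim\mu_d^\circ$. Put $k(v):=f(v\Theta)$ and
$$\mathcal D(f):=E\operatorname{Var}(k'(V)\mid\Theta).$$
The associated bilinear form is cone-positive by the univariate Chebyshev inequality, and $\mathcal D(f)\le Ek'(V)^2\le\mathcal E(f)$.

Integration by parts gives
$$a(\Theta):=3E[Vk(V)\mid\Theta]=E\big[\tfrac32(1-V^2)\,k'(V)\mid\Theta\big].$$
The weight $\frac32(1-V^2)$ is bounded and has mean one, so $E(k'(V)-a(\Theta))^2\le C\mathcal D(f)$. The function $a$ is odd, and its spherical gradient has squared $L^2$ norm at most $9\mathcal E(f)$. The Poincaré inequality on the sphere gives $Ea(\Theta)^2\le9\mathcal E(f)/(d-1)$.

Define $\phi_r:=\Theta\cdot\nabla f(r\Theta)$ for $0\le r\le1$. We have shown that
$$\int_0^1\|\phi_r\|^2dr=Ek'(V)^2\le C\mathcal D(f)+\frac Cd\mathcal E(f).\tag{B.8}$$

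*Step 2. The tangential form.* Realize $\Theta$ as $G/|G|$, and let $\Pi:=I_d-\Theta\Theta^\top$. Regard $F_r:=\nabla f(r\Theta)$ and $\phi_r$ as functions of $G$. They have finite Sobolev norm, and
$$M_r:=\Pi\,DF_r=\frac r{|G|}\,\Pi\,D^2f(r\Theta)\,\Pi$$
is positive semidefinite. Put
$$n(r):=\|M_r\|_{-1},\qquad\mathcal B(f):=\int_0^1n(r)^2dr.$$
The associated bilinear form is cone-positive by Appendix A.2.

Since $\partial_j\Theta=\Pi e_j/|G|$, every matrix $\Gamma$ satisfies
$$\sum_j|(\partial_j\Pi)\Gamma|^2\le\frac{(d-1)|\Gamma|^2}{|G|^2},\qquad\sum_j|\Gamma^\top\partial_j\Theta|^2\le\frac{|\Gamma|^2}{|G|^2}.$$
By Lemma 2, matrix fields therefore satisfy
$$\|\Pi\Gamma\|_1\le C\|\Gamma\|_1,\qquad\|\Gamma^\top\Theta\|_1\le C\|\Gamma\|_1.\tag{B.9}$$
By duality and (A.1), $n(r)^2\le C\|DF_r\|_{-1}^2=C\operatorname{Var}(F_r)$. Integrating in $r$ gives $\mathcal B(f)\le C\mathcal E(f)$, which completes the first inequality in (B.7).

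*Step 3. Variance within spheres.* Differentiating $\phi_r=\Theta\cdot F_r$ gives
$$DF_r-M_r=\Theta\Big(\nabla\phi_r-\frac{\Pi F_r}{|G|}\Big)^{\!\top}.$$
Pair this identity with a field $\Gamma$ such that $\|\Gamma\|_1\le1$. By (A.1) and (B.9), the term in $\nabla\phi_r$ is at most $C\|\phi_r\|$ in absolute value. By Lemma 2, the other term is at most $\|F_r\|/\sqrt{d-3}$. Hence
$$\operatorname{Var}(F_r)=\|DF_r\|_{-1}^2\le C\Big(n(r)^2+\|\phi_r\|^2+\frac1d\|F_r\|^2\Big).$$
Integrating in $r$ and using (B.8), we obtain
$$\int_0^1\operatorname{Var}(F_r)\,dr\le C\Big(\mathcal B(f)+\mathcal D(f)+\frac1d\mathcal E(f)\Big).\tag{B.10}$$

*Step 4. Variance between spheres.* Write $EF_r=E[\Theta\phi_r]+m(r)$, where $m(r):=E[\Pi F_r]$. The first term has norm at most $\|\phi_r\|$, so it is controlled by (B.8).

Let $q(r):=E\phi_r$. Then $q(0)=0$ and $q'(r)=E[\Theta^\top D^2f(r\Theta)\Theta]\ge0$. Also, $q(r)=\frac12E[k'(r)-k'(-r)]$, so $\int_0^1q^2\le\mathcal D(f)$.

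We have $m'(r)=E[\Pi D^2f(r\Theta)\Theta]$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $D^2f$ gives
$$|m'(r)|^2\le\big|E[\Pi D^2f(r\Theta)\Pi]\big|\;q'(r).$$
Since $|G|$ and $\Theta$ are independent, $EM_r=r\,E|G|^{-1}\,E[\Pi D^2f(r\Theta)\Pi]$. Moreover, $E|G|^{-1}\ge d^{-1/2}$ and $|EM_r|\le n(r)$. Therefore
$$|m'(r)|^2\le\sqrt d\;\frac{n(r)}r\,q'(r).$$
A second application of the Cauchy–Schwarz inequality yields
$$|m(r)-m(\tfrac12)|^2\le\begin{cases}2\sqrt d\;q(r)\displaystyle\int_0^1n(s)\,ds,&r\ge\frac12,\\[2mm]\sqrt d\;q(\tfrac12)\displaystyle\int_r^{1/2}\frac{n(s)}s\,ds,&r<\frac12.\end{cases}$$
Integrate in $r$, using Fubini's theorem and $q(\frac12)\le2\int_0^1q$. This gives
$$\operatorname{Var}(m(R))\le4\sqrt d\int_0^1n\int_0^1q\le4\sqrt{d\,\mathcal B(f)\,\mathcal D(f)}.\tag{B.11}$$

*Step 5. Conclusion.* Decompose the variance of $\nabla f(R\Theta)$ by conditioning on $R$. By (B.8), (B.10) and (B.11),
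$$\mathcal E(f)\le C\sqrt d\,\big(\mathcal B(f)+\mathcal D(f)\big)+\frac Cd\mathcal E(f).$$
For $d\ge d_0$, the last term is at most $\frac12\mathcal E(f)$ and can be absorbed. This proves the second inequality in (B.7). ∎
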